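# Rule recovery in Algebraic Machine Learning: a short proof by comparing minimal sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Martin-Maroto, Abderrahaman-Elena, Méndez and de Polavieja on Algebraic Machine Learning compares the freest model of a set of rules $P$ with the freest model of the consequences of $P$ that lie outside $P$. With at most $|P|$ exceptions, every non-redundant atom of the second model is a non-redundant atom of the first. We prove all four parts of this theorem directly from the definitions. Each constant determines a family of sets, and the non-redundant atoms are the minimal members of these families. Withholding the rules can only enlarge the families, and each new member is the complement of the right-hand side of a rule. The proof needs no auxiliary atomized model, no unions of atoms and no uniqueness theorem for atomizations. We also improve the bound to $|P|/2$ and show that this is attained.

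## 1 Introduction

Many finite structures are conveniently described by their extremal members. A monotone Boolean function is fixed by its minimal true points, and a simplicial complex by its facets. Such descriptions are easy to compare. Write $\min W$ for the inclusion-minimal members of a family of sets $W$. If $W\subseteq W'$, then

$$\min W' \;\subseteq\; \min W \,\cup\, (W'\setminus W), \tag{1}$$

because a minimal member of $W'$ that lies in $W$ is also minimal there.

We show that the rule-recovery theorem of Algebraic Machine Learning (AML) comes down to Eq. (1). The theorem is stated in Section 3.5 of [1] and, in a fuller form with four parts, as Theorem 23 of that paper. It says that a model built from the consequences of hidden rules has few non-redundant atoms besides those of the rules. This paper contributes:

1. A short, self-contained proof of the four parts, for positive and negative axioms and for arbitrary atomizations (Section 3).
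2. An improvement of the bound by a factor of two, with examples of equality (Section 4.1).
3. Examples showing that two conditions left implicit in the original statement are necessary (Section 4.2).

## 2 Related work

**Algebraic Machine Learning.** Atomized semilattices, redundancy and pinning duples were developed by Martin-Maroto and de Polavieja [3]. They also showed that a non-redundant atom other than the null atom is the sole discriminant of one of its pinning duples [3, Theorem 10]. The rule-recovery theorem is due to the authors of [1], of which [2] is an earlier version, and theirs is the only previous proof we know. It adjoins one atom at a time to the model of the rules and analyzes the resulting model. It invokes Theorems 5, 6, 15 and 17 of [1], which depend in turn on Theorems 1, 3, 4 and 7–10. We keep its idea of charging each exceptional atom to a pinning duple in $P$, and replace the remainder by Eq. (1).

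**Closure systems and Horn theories.** A duple $a\le b$ can be read as an implication $b\to a$. The complements of the non-redundant atoms are then the meet-irreducible closed sets, studied in Horn logic as characteristic models [4]. It is classical that these are the sets that are maximal subject to not implying some element; see Mannila and Räihä [5] and Wild [6, Section 3.6]. Our Theorem 1 is this fact in the language of atoms, and we include its proof. What we add is the observation that rule recovery follows at once when the fact is applied to one constant at a time.

## 3 Framework

### 3.1 Tasks and their atomized models

We use the definitions of [1], written in terms of sets. Appendix A checks this wording against the axioms of an atomized semilattice and shows that the objects defined here exist.

Fix a finite non-empty set $C$ of *constants*. A *model* is a semilattice generated by the constants, with operation $\odot$ and with $a\le b$ meaning $a\odot b=b$. A *term* is a $\odot$-sum of constants, identified with the non-empty subset of $C$ that it mentions.

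A *duple* is a pair of terms $r=(r_L,r_R)$. Its positive form $r^+$ is the statement $r_L\le r_R$, and its negative form $r^-$ is $r_L\not\le r_R$. For a set $P$ of such *signed duples*, $P^+$ denotes the positive ones. The set $P$ is *consistent* if it has a model, and its *consequences* are the signed duples true in all its models. In the *freest model* $F_C(P^+)$, a positive duple holds exactly when it is a consequence of $P^+$.

An *atom* is a non-empty subset of $C$. It *discriminates* $r$ if it meets $r_L$ and is disjoint from $r_R$. An *atomization* of a model is a set $M$ of atoms that covers $C$ and satisfies, for every duple $r$,

$$r^- \text{ holds in the model}\iff \text{some atom of } M \text{ discriminates } r. \tag{2}$$

We write $M$ for the model as well. An atom $\phi\in M$ is *redundant* if every $c\in\phi$ lies in an atom of $M$ strictly contained in $\phi$. The other atoms of $M$ form the set $Nr(M)$.

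For $X\subseteq C$, put $T_X=C\setminus X$. If $\phi\ne C$ is an atom, $T_\phi$ is its *pinning term*, and the duples $(c,T_\phi)$ with $c\in\phi$ are its *pinning duples*. The *null atom* $C$ has no pinning duples.

### 3.2 Non-redundant atoms are minimal sets

For an atomization $M$ and a constant $c$, let

$$W_M(c)=\{X\subseteq C:\ c\in\eta\subseteq X\text{ for some }\eta\in M\}. \tag{3}$$

**Theorem 1.** *Let $M$ be an atomization.*

*i) $Nr(M)=\bigcup_{c\in C}\min W_M(c)$.*

*ii) $C\in W_M(c)$, and a set $X\subsetneq C$ belongs to $W_M(c)$ if and only if $c\not\le T_X$ in $M$.*

*Proof.* (i) By definition, $\phi$ is non-redundant exactly when, for some $c$, it is minimal among the atoms of $M$ that contain $c$. The family $W_M(c)$ consists of those atoms and their supersets, so it has the same minimal members.

(ii) The atoms cover $C$, so $C\in W_M(c)$. For $X\ne C$, the condition $c\in\eta\subseteq X$ says that $\eta$ discriminates $(c,T_X)$, and Eq. (2) applies. □

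**Example 1.** Let $C=\{p,a,b\}$ and $P=\{p\le a,\ p\odot a\le a\}$. Taken together, the consequences of $P$ outside $P$ are equivalent to $p\le a\odot b$. The freest models of $P$ and of these consequences are atomized by

$$M=\{\{a\},\{b\},\{p,a\}\}\qquad\text{and}\qquad N=M\cup\{\{p,b\}\}.$$

The family $W_N(p)$ has one more member than $W_M(p)$, namely $\{p,b\}$. This set is minimal, so it is a new non-redundant atom. Its complement is the right-hand side of the withheld rule $p\le a$.

### 3.3 Comparing minimal sets recovers the rule

Every exceptional atom arises as in Example 1. The next statement is Theorem 23 of [1], with its parts in the same order. The theorem in Section 3.5 of [1] is part (i) for a set of positive duples. Such a set is always consistent, since the one-element model satisfies it.

**Theorem 2.** *Let $P$ be a consistent set of signed duples, and let $Q$ be the set of its consequences that are not in $P$. Let $M$ and $N$ be any atomizations of $F_C(P^+)$ and $F_C(Q^+)$, and put*

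$$\Pi=Nr(N)\setminus Nr(M),\qquad \Omega=Nr(M)\setminus Nr(N).$$

*i) $|\Pi|\le|P^+|$.*

*ii) Each $\pi\in\Pi$ has a pinning duple $s$ with $s^+\in P^+$ such that $\pi$ is the only atom of $N$ that discriminates $s$.*

*iii) With $\pi$ and $s$ as in (ii), every duple $r$ discriminated by $\pi$ has $r_R\subseteq s_R$.*

*iv) For each $\omega\in\Omega$ there are $c\in\omega$ and a term $T\supsetneq T_\omega$ with $(c\le T)\in P^+$. Hence, if $\omega\neq C$, the pinning duple $u=(c,T_\omega)$ satisfies $u^+\Rightarrow r^+$ for some $r^+\in P$.*

*Proof.* If $r^-\in P$, then by consistency $r^+$ is not a consequence of $P^+$, so $r^-$ holds in $M$. Thus $M$ satisfies $P$, and therefore $Q$. A duple $c\le T$ that holds in $N$ is a consequence of $Q^+$, so it holds in $M$. A duple $c\le T$ that holds in $M$ but not in $N$ is a consequence of $P$ that is not in $Q$, so it is in $P$. By Theorem 1(ii), these two statements say that, for every constant $c$,

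$$W_M(c)\subseteq W_N(c), \tag{4}$$

$$X\in W_N(c)\setminus W_M(c)\ \Longrightarrow\ X\ne C\ \text{ and }\ (c\le T_X)\in P^+. \tag{5}$$

(i)–(iii) Let $\pi\in\Pi$. By Theorem 1(i) there is a $c$ with $\pi\in\min W_N(c)$, while $\pi\notin\min W_M(c)$. Eqs. (1) and (4) place $\pi$ in $W_N(c)\setminus W_M(c)$, so by Eq. (5) the duple $s=(c,T_\pi)$ has $s^+\in P^+$. Since $s$ determines $\pi=C\setminus s_R$, this gives (i). An atom $\eta\in N$ discriminates $s$ exactly when $c\in\eta\subseteq\pi$, which by minimality means $\eta=\pi$. This gives (ii). If $\pi$ discriminates $r$, then $r_R\subseteq C\setminus\pi=s_R$, which is (iii).

(iv) Let $\omega\in\Omega$. By Theorem 1(i) there is a $c$ with $\omega\in\min W_M(c)$, while $\omega\notin\min W_N(c)$. By Eq. (4), $\omega$ lies in $W_N(c)$, so some $X\subsetneq\omega$ lies there too. The minimality of $\omega$ gives $X\notin W_M(c)$, and Eq. (5) gives the claim with $T=T_X$. Finally, $c\le T_\omega$ implies $c\le T$ because $T_\omega\subseteq T$. □

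## 4 Examples

### 4.1 How many exceptional atoms can occur

An exceptional atom accounts for more than one duple of $P$, and counting these duples gives a stronger bound (Appendix B, Theorem 4):

$$\sum_{\pi\in\Pi}2^{|T_\pi|}\le|P^+|. \tag{6}$$

Pinning terms are non-empty, so $|\Pi|\le|P^+|/2$. The $2n$ rules $p\le a_i$ and $p\odot a_i\le a_i$, for $i=1,\dots,n$, attain this bound. Eq. (6) also shows that an exceptional atom omits at most $\log_2|P^+|$ constants. This quantifies the remark in [1, Appendix B] that such atoms tend to be wide.

In classification tasks it is natural to admit only duples $c\le T$, with a single constant on the left. The proof of Theorem 2 needs no other duples to be in $Q$, so the theorem holds in that setting too. There the original bound $|P^+|$ is attained, by the $n$ rules $p\le a_i$ (Appendix B, Theorem 5).

### 4.2 The implicit conditions are necessary

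The statement in [1] does not mention consistency, and its part (iii) does not specify $s$. Its proof uses that $F_C(P^+)$ satisfies $Q^+$, which consistency provides, and it takes $s$ to be a pinning duple. Theorem 2 states both conditions, and neither can be dropped.

**Example 2.** Let $C=\{a,b\}$ and take the inconsistent set $P=\{a\not\le a\}$. Then $P^+$ is empty and $Q^+$ contains every positive duple. Hence $Nr(M)=\{\{a\},\{b\}\}$ and $Nr(N)=\{C\}$, so parts (i) and (iv) fail.

**Example 3.** Let $C=\{p,a,b\}$, and let $P$ consist of the eight duples $t\le a$ and $t\le a\odot b$ with $p\in t$. We use assignments of the constants into the semilattice $(\{0,1\},\max)$. Sending only $b$ to $0$ gives a model of $P$, so no duple $t\le b$ with $p\in t$ is a consequence of $P$. Sending only $p$ to $1$ therefore gives a model of $Q^+$. It follows that $p\not\le a\odot b$ in $N$, and so $\{p\}\in Nr(N)$.

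The only other atom that could discriminate $s=(p,a)$ is $\{p,b\}$, and it is absent from $N$ because $(b\le a)\in Q$. Thus $\{p\}$ is the sole discriminant of $s$, and $s^+\in P$. Yet $\{p\}$ also discriminates $(p,a\odot b)$, whose right-hand side is not contained in $s_R$.

## 5 Discussion

Redundancy can be viewed as a relation among several atoms, one being the union of the others. Working with that relation calls for a theory of unions, of adding and deleting atoms, and of how two atomizations of a model are related. Once a constant is fixed, non-redundancy is minimality in a family that depends only on which duples hold. Two models can then be compared through their duples alone, and the atoms gained and the atoms lost are both explained by Eqs. (4) and (5). Uniqueness of the non-redundant atoms, an ingredient of the original proof, is here an immediate consequence of Theorem 1.

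## 6 Limitations

As in [1], the set of constants is finite and $Q$ contains all the relevant consequences. Nothing is claimed about small training samples or about the Sparse Crossing algorithm. Part (iv) describes the atoms of $\Omega$ but does not bound their number. The factor of two in Section 4.1 relies on counting logically equivalent duples separately, as the definitions of [1] do.

## Appendices

- **Appendix A** matches Section 3.1 with the axiomatic definition and shows that the objects in Theorem 2 exist.
- **Appendix B** proves the results of Section 4.1.

## A Atomized semilattices as families of sets

### A.1 Definitions

**Definition 1** ([1, Definition 7]). An **atomized semilattice** is a model whose partial order is extended to a second sort of elements, the atoms, subject to six axioms:

- (AS1) Every atom is below some constant.
- (AS2) No element of the model is below an atom.
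- (AS3) $a\le b$ if and only if every atom below $a$ is below $b$.
- (AS4) An atom is below $a\odot b$ if and only if it is below $a$ or below $b$.
- (AS5) Atoms below the same constants are equal.
- (AS6) Every element of the model has an atom below it.

The **upper constant segment** of an atom is the set of constants above it. Redundancy is defined in [1, Definition 12] through these sets, as in Section 3.1.

### A.2 Basic results

The following facts are known [3]. We prove them so that the paper is self-contained.

**Theorem 3.**

*i) The upper constant segments of an atomized semilattice form an atomization in the sense of Section 3.1, with one set for each atom.*

*ii) Every set $R$ of positive duples has a freest model, and every model has an atomization.*

*iii) If $M$ is an atomization, then $Nr(M)$ atomizes the same model and depends only on that model.*

*Proof.* (i) The segments are non-empty by AS1, are distinct by AS5, and cover $C$ by AS6. By AS4, an atom is below a term exactly when its segment meets the term. AS3 then becomes Eq. (2).

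(ii) The terms form a semilattice under union. Identify two terms when they take the same value in every model of $R$. This relation is a congruence, and in the quotient $r_L\odot r_R=r_R$ holds exactly when it holds in every model of $R$. The quotient is therefore $F_C(R)$.

For an element $x$ of any model, let $\phi_x=\{c\in C: c\not\le x\}$. This set meets a term $t$ exactly when $t\not\le x$, so it discriminates $r$ exactly when $r_L\not\le x$ and $r_R\le x$. If such an $x$ exists, then $r_L\not\le r_R$ by transitivity. Conversely, if $r_L\not\le r_R$, the value of $r_R$ is such an $x$. The non-empty sets $\phi_x$ therefore satisfy Eq. (2). Adding the atom $C$, which discriminates nothing, ensures that they cover $C$.

(iii) If $c\in\phi\in M$, then $\phi$ contains a minimal member $\eta$ of $W_M(c)$, and $c\in\eta\in Nr(M)$ by Theorem 1(i). So $Nr(M)$ covers $C$. If $\phi$ discriminates $r$ and we choose $c\in\phi\cap r_L$, then $\eta$ discriminates $r$ too. So $Nr(M)$ satisfies Eq. (2). By Theorem 1, the model determines the families $W_M(c)$, and these determine $Nr(M)$. □

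## B Counting the exceptional atoms

**Theorem 4.** *Under the hypotheses of Theorem 2, $\sum_{\pi\in\Pi}2^{|T_\pi|}\le|P^+|$.*

*Proof.* Let $\pi\in\Pi$, and let $s=(c,T_\pi)$ be the duple of Theorem 2(ii). For every subset $t\subseteq T_\pi$, including the empty one, the duple $\{c\}\cup t\le T_\pi$ is a consequence of $s^+$, and hence of $P$. It is discriminated by $\pi$, so it fails in $N$ and is not in $Q$. It is therefore in $P^+$. This gives $2^{|T_\pi|}$ distinct members of $P^+$ with right-hand side $T_\pi$, and different atoms give different right-hand sides. □

**Theorem 5.** *Let $C=\{p,a_1,\dots,a_n\}$ with $n\ge2$. Then $|\Pi|=n$ in each of the following cases:*

*i) $P$ consists of the $2n$ duples $p\le a_i$ and $p\odot a_i\le a_i$, and $Q$ consists of all its other consequences.*

*ii) $P$ consists of the $n$ duples $p\le a_i$, and $Q$ consists of its other consequences of the form $c\le T$.*

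*Proof.* The upper bound follows from Theorem 4 in case (i) and from the proof of Theorem 2 in case (ii). It remains to show that $\pi_i=C\setminus\{a_i\}$ is in $\Pi$ for each $i$.

Sending $p$ and $a_i$ to $0$ and the other constants to $1$ gives a model of $P$ in $(\{0,1\},\max)$. So a consequence $t\le a_i$ of $P$ must have $t\subseteq\{p,a_i\}$, and in both cases the only such duple in $Q$ is $a_i\le a_i$. Sending only $a_i$ to $0$ therefore gives a model of $Q^+$, and so $p\not\le a_i$ in $N$. On the other hand, $(p\le T)\in Q$ for every $T\supsetneq\{a_i\}$.

By Theorem 1, $\pi_i\in\min W_N(p)\subseteq Nr(N)$. Finally, $\pi_i\notin M$, because it discriminates $(p,a_i)$ while $p\le a_i$ holds in $M$. □
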